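\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Two-Reflection Proof of Convergence for the Double-Penalty Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
By reading each subproblem separately as a proximal step in one common norm, we give a short proof of the contraction and convergence theorem of Bai, Jia and Peng for their relaxed augmented Lagrangian method. Two completions of squares show that an iteration is a weighted average of the identity and, up to sign, a product of two proximal reflections. The theorem then follows from the classical averaging argument, with the original constant and for all admissible parameters. The proof needs neither a saddle-point operator nor a lifted problem. The pointwise and ergodic rates, and the convergence of the multi-block variants, follow from the same factorization.

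\section{Introduction}

Building on the balanced augmented Lagrangian method of He and Yuan \cite{HY21}, Bai, Jia and Peng \cite{BJP} introduced a double-penalty method, called P-rALM, for the convex problem
\begin{equation}\label{prob}
\min\big\{\theta(x)\mid Ax=b\ (\text{or}\geq b),\ x\in\C{X}\big\}.
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$, $\theta$ is a closed proper convex function on $\R^n$, and $\C{X}$ is a closed convex set meeting $\operatorname{dom}\theta$. We write $K\succ0$ for a symmetric positive definite matrix, and put $\langle u,v\rangle_K=\langle u,Kv\rangle$ and $\|u\|_K^2=\langle u,u\rangle_K$. A map is \emph{nonexpansive} if it is $1$-Lipschitz. Let $\Lambda=\R^m$ for equality constraints and $\Lambda=\R^m_+$ for inequality constraints, and let $\C{P}_\Lambda$ be the Euclidean projection onto $\Lambda$. The Lagrangian of (\ref{prob}) is
\[
L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle .
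\]
A point $w=(x;\lambda)$ is a \emph{saddle point} if $x$ minimizes $L(\cdot,\lambda)$ over $\C{X}$ and $\lambda$ maximizes $L(x,\cdot)$ over $\Lambda$. The set $\C{M}^*$ of saddle points is taken to be nonempty, as it is in \cite{BJP} (see Remark \ref{rem-exist}).

The method is the following.
\begin{center}
\fbox{\parbox{0.93\textwidth}{
Fix $r>0$, $Q\succ0$ and $\gamma\in(0,2)$. For $w=(x;\lambda)\in\R^{n+m}$ define $\widetilde w=(\widetilde x;\widetilde\lambda)$ by
\begin{align}
\widetilde x&=\arg\min_{y\in\C{X}}\Big\{L(y,\lambda)+\frac r2\|A(y-x)\|^2+\frac12\|y-x\|_Q^2\Big\},\label{xstep}\\
\widetilde\lambda&=\C{P}_\Lambda\big(\lambda-r[A(2\widetilde x-x)-b]\big).\label{lstep}
\end{align}
Starting from any $w^0$, iterate $w^{k+1}=w^k+\gamma(\widetilde w^k-w^k)$.
}}
\end{center}
The main theorem of \cite{BJP} (Theorem 2.1, there and here) gives a contraction inequality for the iterates and their convergence to a saddle point. It is stated in the norm
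\begin{equation}\label{H}
\|w\|_H^2=\|x\|_Q^2+\frac1r\|rAx+\lambda\|^2,\qquad
H=\begin{bmatrix}G&A\tr\\ A&\frac1rI\end{bmatrix},\qquad G=Q+rA\tr A .
\end{equation}
The sum of squares vanishes only at $w=0$, so $H\succ0$.

P-rALM is a relaxed and preconditioned primal-dual hybrid gradient method (PDHG, \cite{CP11}), and two short routes to the convergence of such methods are known. The first, due to He and Yuan \cite{HY12}, merges the optimality conditions of the two subproblems into one proximal point step for a monotone saddle-point operator. It is followed in \cite{BJP,BCLN,Condat}, and its most economical presentation known to us is that of Lu and Yang \cite{LY}, who use it for the ergodic rate. The second, due to O'Connor and Vandenberghe \cite{OV}, identifies PDHG with Douglas--Rachford splitting \cite{LM} for a lifted problem. See also \cite[Section 5]{MZ} and, for the balanced method, \cite{LXZ}.

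Our proof is closest to the second route, from which we take the idea of looking for two reflections. Its features are as follows.
\begin{itemize}
\item The reflections are already present in the original variables. In the norm (\ref{H}), each of (\ref{xstep}) and (\ref{lstep}) is by itself the proximal map of a convex function, and the two reflections are
\[
(x;\lambda)\ \longmapsto\ (x-2\widetilde x;\,\lambda)\ \longmapsto\ (x-2\widetilde x;\,\lambda-2\widetilde\lambda).
\]
This also explains the extrapolation $2\widetilde x-x$ in (\ref{lstep}): the second reflection acts on the output of the first.
\item This is verified by comparing objective functions. The proof of the main theorem never combines primal and dual optimality conditions, and its only estimate is the elementary one for the proximal map of a single convex function.
\item The map obtained is continuous, so limit points are identified without taking limits in a variational inequality.
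\end{itemize}

Section \ref{sec2} proves the main theorem, including the classical facts it uses, and then derives the rates. Section \ref{sec3} treats the multi-block methods of \cite{BJP}, and the appendix treats general PDHG.

\section{Convergence analysis of P-rALM}\label{sec2}

\subsection{Proximal characterization}

We start from a classical lemma on Moreau's proximal map \cite{Moreau}.

\begin{lemma}\label{lem-prox}
Let $K\succ0$, let $h$ be closed, proper and convex, and put
\[
P_hu=\arg\min_v\Big\{h(v)+\frac12\|v-u\|_K^2\Big\},\qquad S_hu=u-2P_hu .
\]
Then $P_hu=u$ if and only if $u$ minimizes $h$, and the reflection $S_h$ is nonexpansive in $\|\cdot\|_K$.
\end{lemma}
Proof. The objective is closed and strongly convex, so it has a unique minimizer $p=P_hu$. Compare $p$ with $p+t(v-p)$, use the convexity of $h$, divide by $t$ and let $t\downarrow0$. This gives
\begin{equation}\label{prox}
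h(p)-h(v)\le\langle u-p,\,p-v\rangle_K\qquad\text{for all }v .
\end{equation}
If $p=u$, this says that $u$ minimizes $h$. The converse is clear from the definition of $P_h$. Now let $p'=P_hu'$, $d=u-u'$ and $e=p-p'$. Adding (\ref{prox}) for the pairs $(u,v)=(u,p')$ and $(u',p)$ gives $\langle d-e,e\rangle_K\ge0$, and hence
\[
\|d-2e\|_K^2=\|d\|_K^2-4\langle d-e,e\rangle_K\le\|d\|_K^2 .\tag*{$\blacksquare$}
\]

We apply the lemma with $K=H$ to two closed proper convex functions on $\R^{n+m}$,
\[
f(y;0)=\theta(y)\quad(y\in\C{X}),\qquad\qquad g(0;\mu)=-\langle b,\mu\rangle\quad(\mu\in\Lambda),
\]
each equal to $+\infty$ at all other points.

\begin{lemma}\label{lem-fact}
The map $Rw:=2\widetilde w-w$ equals $-S_gS_f$, and is therefore nonexpansive in $\|\cdot\|_H$. Its set of fixed points is $\C{M}^*$.
\end{lemma}
Proof. By (\ref{H}), for $y\in\C{X}$ and up to a term independent of $y$,
\[
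f(y;0)+\frac12\big\|(y;0)-w\big\|_H^2=L(y,\lambda)+\frac r2\|A(y-x)\|^2+\frac12\|y-x\|_Q^2 .
\]
So $P_fw=(\widetilde x;0)$ and $S_fw=(x-2\widetilde x;\lambda)$. Likewise, for $\mu\in\Lambda$ and up to a term independent of $\mu$,
\[
g(0;\mu)+\frac12\big\|(0;\mu)-S_fw\big\|_H^2=\frac1{2r}\big\|\mu-\lambda+r[A(2\widetilde x-x)-b]\big\|^2 .
\]
So $P_gS_fw=(0;\widetilde\lambda)$ and $S_gS_fw=w-2\widetilde w$.

A fixed point of $R$ is a point with $\widetilde w=w$. By Lemma \ref{lem-prox} with $K=G$, we have $\widetilde x=x$ exactly when $x$ minimizes $L(\cdot,\lambda)$ over $\C{X}$. In that case $\widetilde\lambda$ minimizes $-L(x,\mu)+\frac1{2r}\|\mu-\lambda\|^2$ over $\mu\in\Lambda$. By the same lemma, $\widetilde\lambda=\lambda$ then holds exactly when $\lambda$ maximizes $L(x,\cdot)$ over $\Lambda$. \hfill$\blacksquare$

\subsection{Convergence and its rate}

The main theorem now follows by the Krasnosel'ski\u{\i}--Mann argument (see \cite[Chapter 5]{BC}), which we write out.

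\begin{theorem}\label{thm-main}
For all $r>0$, $Q\succ0$ and $\gamma\in(0,2)$, the iterates of P-rALM satisfy
\begin{equation}\label{contr}
\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\frac{2-\gamma}{\gamma}\|w^{k+1}-w^k\|_H^2\qquad\text{for all }w^*\in\C{M}^*,
\end{equation}
and they converge to a point of $\C{M}^*$.
\end{theorem}
Proof. With $\alpha=\gamma/2$ we have $w^{k+1}=(1-\alpha)w^k+\alpha Rw^k$. Expanding the squares gives, for every $w$,
\begin{equation}\label{avg}
\|w^{k+1}-w\|_H^2+\frac{1-\alpha}{\alpha}\|w^{k+1}-w^k\|_H^2=(1-\alpha)\|w^k-w\|_H^2+\alpha\|Rw^k-w\|_H^2 .
\end{equation}
Since $\|Rw^k-w^*\|_H\le\|w^k-w^*\|_H$ by Lemma \ref{lem-fact}, this proves (\ref{contr}).

By (\ref{contr}), the sequence is bounded and $\alpha(Rw^k-w^k)=w^{k+1}-w^k\to0$. Let $w^\infty$ be a limit point. As $R$ is continuous, $Rw^\infty=w^\infty$, so $w^\infty\in\C{M}^*$. Then $\|w^k-w^\infty\|_H$ is nonincreasing by (\ref{contr}) and has a subsequence tending to $0$. Hence $w^k\to w^\infty$. \hfill$\blacksquare$

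\begin{remark}\rm
Both known routes contain the computation in Lemma \ref{lem-prox}, an identification of the solutions and an averaging argument, in some form. The saving lies in the step that is specific to the algorithm.

The proximal point route introduces the operator
\[
F(w)=\big(\partial(\theta+\iota_{\C{X}})(x)-A\tr\lambda;\ Ax-b+\partial\iota_\Lambda(\lambda)\big),
\]
where $\iota$ denotes an indicator function, or the corresponding variational inequality. It writes down both optimality conditions, adds cross terms to reach $H(w-\widetilde w)\in F(\widetilde w)$, and proves that $F$ is monotone by cancelling its skew part.

The lifting route, in the normalization of \cite{MZ}, completes $A$ to a matrix $B=(A,C)$ with $CC\tr=I-AA\tr$. It adds a variable constrained to be zero, computes the proximal map of the conjugate of a function composed with $B$, and matches the two iterations by induction. The conclusion must then be carried back to $w^k$.

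Here the first two displays in the proof of Lemma \ref{lem-fact} replace either list of steps. They can be viewed as a direct derivation, in the original variables, of the reduction in \cite{OV}. We have not found this derivation in the literature.
\end{remark}

\begin{remark}\label{rem-exist}\rm
In \cite{BJP}, $\C{M}^*\neq\emptyset$ is inferred from the solvability of (\ref{prob}). That inference needs a constraint qualification. For example, $\min\{x_1\mid x_2=1,\ \|x\|\le1\}$ in $\R^2$ has the solution $(0,1)$. With $\C{X}$ the unit disc, however, the only minimizer of $L(\cdot,\lambda)$ is $(-1,\lambda)/\sqrt{1+\lambda^2}$, so there is no saddle point. Since Theorem \ref{thm-main} asserts that $\C{M}^*$ contains a point, the hypothesis $\C{M}^*\ne\emptyset$ cannot be weakened.
\end{remark}

The rest of the paper is not needed for Theorem \ref{thm-main}. We first recover the rates in \cite[Theorems 2.2 and 2.3]{BJP}. The residual $s^k$ below lies in $\R^n$, so we measure it in the Euclidean norm in place of the $H$-norm written there.

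\begin{theorem}\label{thm-point}
Let $w^*\in\C{M}^*$, $\varrho=\frac{\gamma}{2-\gamma}\|w^0-w^*\|_H^2$ and $s^k=G(\widetilde x^k-x^k)+A\tr(\widetilde\lambda^k-\lambda^k)$. For every $k\ge0$ we have $A\tr\widetilde\lambda^k-s^k\in\partial(\theta+\iota_{\C{X}})(\widetilde x^k)$ and
\[
\|w^{k+1}-w^k\|_H^2\le\frac{\varrho}{k+1},\qquad\|s^k\|^2\le\frac{\|G\|}{\gamma^2}\,\frac{\varrho}{k+1}.
\]
\end{theorem}
Proof. The inclusion is the optimality condition of (\ref{xstep}). The map $(1-\alpha)I+\alpha R$ is nonexpansive, so the numbers $\|w^{k+1}-w^k\|_H^2$ are nonincreasing. Their sum is at most $\varrho$ by (\ref{contr}), which gives the first bound. The second follows from
\[
\|s^k\|^2=\big\langle\widetilde w^k-w^k,(s^k;0)\big\rangle_H\le\frac1\gamma\|w^{k+1}-w^k\|_H\,\|G\|^{1/2}\|s^k\| .\tag*{$\blacksquare$}
\]

For the ergodic rate we keep the function values in (\ref{prox}). The left side of (\ref{erg}) is the quantity written $\theta(x_T)-\theta(x)+\langle w_T-w,\C{J}(w)\rangle$ in \cite{BJP}, where $\C{J}(w)=(-A\tr\lambda;Ax-b)$.

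\begin{theorem}\label{thm-erg}
For integers $\kappa,T\ge0$ let $w_T=(x_T;\lambda_T)=\frac1{T+1}\sum_{k=\kappa}^{\kappa+T}\widetilde w^k$. Then
\begin{equation}\label{erg}
L(x_T,\lambda)-L(x,\lambda_T)\le\frac{\|w^\kappa-w\|_H^2}{2\gamma(T+1)}\qquad\text{for all }w=(x;\lambda)\in\C{X}\times\Lambda .
\end{equation}
\end{theorem}
Proof. We may assume $\theta(x)<\infty$. Let $p=P_hu$, $v\in\operatorname{dom}h$ and $z\in\R^{n+m}$. Expanding $\|d-2e\|_H^2$ with $d=u-z-v$ and $e=p-v$, and using (\ref{prox}), we get
\[
\|S_hu-(z-v)\|_H^2+4\big[h(p)-h(v)-\langle z,p-v\rangle_H\big]\le\|u-(z+v)\|_H^2 .
\]
Apply this with
\[
(h,u,v,z)=\big(f,\,w^k,\,(x;0),\,(0;\lambda)\big)\quad\text{and}\quad\big(g,\,S_fw^k,\,(0;\lambda),\,(-x;0)\big).
\]
The brackets are $L(\widetilde x^k,\lambda)-L(x,\lambda)$ and $L(x,\lambda)-L(x,\widetilde\lambda^k)$, respectively. On adding the two inequalities, the term $\|S_fw^k-(-x;\lambda)\|_H^2$ cancels and leaves
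\[
\|Rw^k-w\|_H^2+4\big[L(\widetilde x^k,\lambda)-L(x,\widetilde\lambda^k)\big]\le\|w^k-w\|_H^2 .
\]
Together with (\ref{avg}), this yields
\[
2\gamma\big[L(\widetilde x^k,\lambda)-L(x,\widetilde\lambda^k)\big]\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2 .
\]
Sum over $k=\kappa,\dots,\kappa+T$ and use that the bracket is convex in $\widetilde w^k$. \hfill$\blacksquare$

\section{Extensions to the multi-block problem}\label{sec3}

Suppose that $\theta(x)=\sum_{i=1}^\ell\theta_i(x_i)$, $\C{X}=\prod_i\C{X}_i$ and $A=(A_1,\dots,A_\ell)$. Given $r_i>0$, define $r$ by $1/r=\sum_i1/r_i$. The Cauchy--Schwarz inequality gives $r\|\sum_iA_ix_i\|^2\le\sum_ir_i\|A_ix_i\|^2$, that is,
\begin{equation}\label{cs}
rA\tr A\preceq\operatorname{diag}(r_iA_i\tr A_i).
\end{equation}

The primal-dual method PD-rALM of \cite{BJP} minimizes $L(y,\lambda)+\frac12\|y-x\|_G^2$ block by block, with $G=\operatorname{diag}(r_iA_i\tr A_i+Q_i)$ and $Q_i\succ0$. It then applies (\ref{lstep}) and the relaxation step. By (\ref{cs}), $Q:=G-rA\tr A\succ0$. So PD-rALM is P-rALM for this $Q$, and Theorems \ref{thm-main}--\ref{thm-erg} apply as they stand.

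The dual-primal method DP-rALM takes $G=\operatorname{diag}(Q_i+s_iI)$ with $Q_i\succeq r_iA_i\tr A_i$ and $s_i>0$, so that again $Q:=G-rA\tr A\succ0$. Before relaxing, it computes
\[
\widetilde\lambda=\C{P}_\Lambda\big(\lambda-r(Ax-b)\big),\qquad
\widetilde x=\arg\min_{y\in\C{X}}\Big\{L(y,2\widetilde\lambda-\lambda)+\frac12\|y-x\|_G^2\Big\}.
\]
Replace $A$ by $-A$ in (\ref{H}) and keep $f$ and $g$. The same two completions of squares give $P_gw=(0;\widetilde\lambda)$ and $P_f(x;\lambda-2\widetilde\lambda)=(\widetilde x;0)$. Thus $2\widetilde w-w=-S_fS_gw$, with the reflections in the opposite order. The fixed points are identified as in Lemma \ref{lem-fact}, starting from the $\lambda$-step. The proof of Theorem \ref{thm-main} then applies unchanged in the new norm.

\section{Appendix: general PDHG}

Consider $\Phi(x,\lambda)=\theta_1(x)-\langle\lambda,Ax\rangle-\theta_2(\lambda)$, where $\theta_1$ and $\theta_2$ are closed, proper and convex and include the indicators of any constraint sets. Suppose that $\Phi$ has a saddle point and that $H=\left[\begin{smallmatrix}G&A\tr\\A&D\end{smallmatrix}\right]\succ0$. The PDHG step is
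\[
\widetilde x=\arg\min_y\Big\{\Phi(y,\lambda)+\frac12\|y-x\|_G^2\Big\},\qquad
\widetilde\lambda=\arg\max_\mu\Big\{\Phi(2\widetilde x-x,\mu)-\frac12\|\mu-\lambda\|_D^2\Big\},
\]
where terms independent of the variable being optimized are omitted. Take $f(y;0)=\theta_1(y)$ and $g(0;\mu)=\theta_2(\mu)$, with the value $+\infty$ elsewhere. Since
\[
\|(y;\mu)\|_H^2=\|y\|_G^2+2\langle\mu,Ay\rangle+\|\mu\|_D^2,
\]
we again have $P_fw=(\widetilde x;0)$ and $P_gS_fw=(0;\widetilde\lambda)$. Lemma \ref{lem-fact} and Theorem \ref{thm-main} therefore hold with the same proofs. This covers the methods N-PDHG1 ($G=rA\tr A+Q$, $D=I/r$) and N-PDHG2 ($G=rI$, $D=AA\tr/r+Q$) of \cite{BJP}, with or without relaxation.

\end{document}
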